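# No Computable Window: Causal Identification in Spatio-Temporal Graphs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs for gridded data repeat a finite pattern of edges over space and time. For time series with hidden confounders, a segment of computable length suffices to decide whether a causal effect is identifiable. We show that this fails with one spatial dimension. We construct a single graph on which no algorithm can distinguish effects that have a finite back-door adjustment set from effects that the entire observational law does not determine, even among stationary models. In particular, no computable function bounds the region that must be observed or inspected. We then classify the decidable cases by the spatial dimension and by the number of directions in which confounding extends. Identifiability in all finite segments is decidable exactly when there is at most one such direction. Identifiability from a finite observation window is decidable exactly when there is no such direction or no spatial dimension.

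## 1 INTRODUCTION

Estimating a causal effect from observational data requires that the effect be identifiable (Pearl, 2009). For finite graphs with hidden confounders, the ID algorithm decides this in polynomial time (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). In climate science, ecology and epidemiology, however, the same variables recur at many sites and times. Their causal graph has a short description but no natural boundary, so we must first choose a finite part of it to analyze.

Jahn et al. (2025) show how to make this choice for time series. With $w$ variables per time step and maximum lag $L$, it suffices to look $L\,2^{Lw}(Lw+1)^{2Lw+2}$ steps into the past, however long the process has been running. Gerhardus et al. (2023) compute the graph that an infinite time series induces on a given observation window. Both results concern graphs that repeat in time only. To our knowledge, it was open whether identification remains decidable when the graph also repeats in space.

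In this paper we show that it does not. Only ancestors of the outcome matter for identification, and in a spatio-temporal graph the ancestors can form a cone with recognizable sides. A chain of confounders that bounces between these sides can perform any computation. We prove three main results:

- On one fixed graph with one spatial dimension, identifiability and the existence of a finite adjustment set are undecidable. This holds whether we observe a finite window or the whole process, and whether or not the mechanisms are stationary.
- Identifiability from a finite window is undecidable even when no confounder links two different sites.
- For window and segment identifiability, we give decision procedures for all remaining combinations of spatial dimension and confounding rank.

## 2 PRELIMINARIES

We consider graphs $G$ with directed edges, bidirected edges and no directed cycles. Vertices joined by a bidirected edge are *spouses*. A vertex set is *linked* if the bidirected edges inside it connect it, and a *district* is a maximal linked set. We write $An_G(\mathbf B)$ for the ancestors of $\mathbf B$, including $\mathbf B$. We write $G[\mathbf B]$ for an induced subgraph and $G\setminus\mathbf B$ for the graph with $\mathbf B$ deleted.

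A *spatio-temporal graph of dimension $d$* has a finite set of *fields*. It has a vertex $a(p)$ for every field $a$ and position $p\in\mathbb Z^{d+1}$, where a position consists of a site in $\mathbb Z^d$ and a time. The graph is specified by finitely many edge types $a(p)\to a'(p+\delta)$ and $a(p)\leftrightarrow a'(p+\delta)$, each present for all $p$. Directed edges never point back in time, and those with lag zero form an acyclic relation on the fields. Time series are the case $d=0$. By merging blocks of positions into single positions with more fields, we can always make all offsets lie in $\{-1,0,1\}^{d+1}$.

The translations that map a district to itself form a subgroup of $\mathbb Z^{d+1}$. The *confounding rank* of $G$ is the largest rank of such a subgroup. It is zero exactly when all districts are finite. It is at most one if spouses always share a site.

A *model* assigns an independent, finite-valued hidden variable to every bidirected edge. It gives every vertex a finite alphabet, a default value, and a strictly positive kernel conditional on its parents and its incident hidden variables. To start the model at time $t_0$, we fix all earlier vertices at their defaults. Each remaining vertex then depends on finitely many variables. We require all finite marginals, with or without an intervention on finitely many vertices, to converge as $t_0\to-\infty$, and we denote the limits by $P$. A model is *stationary* if all its ingredients are translation invariant.

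A *query* consists of disjoint finite sets $\mathbf X,\mathbf Y$ and asks for the effect $P(\mathbf Y\mid do(\mathbf X))$. A *window* is a finite set $\mathbf W\supseteq\mathbf X\cup\mathbf Y$. For $V\in\mathbf W$, let $H(V)$ be the ancestors of $V$ in $G\setminus(\mathbf W\setminus\{V\})$. The *latent projection* $G_{\mathbf W}$ has vertex set $\mathbf W$. For distinct $U,V\in\mathbf W$, it contains $U\to V$ if $U$ has a child in $H(V)$. It contains $U\leftrightarrow V$ if $H(U)$ and $H(V)$ intersect or are joined by a bidirected edge.

We use a vertex-set form of the hedges of Shpitser and Pearl (2006).

**Definition 2.1.** A *hedge* for a query in a graph $G$ is a pair of finite linked sets $\emptyset\ne\mathbf S\subset\mathbf F$ such that $\mathbf S\subseteq An_{G\setminus\mathbf X}(\mathbf Y)$, the set $\mathbf F$ meets $\mathbf X$, and every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$.

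Following children shows that $\mathbf F\subseteq An_G(\mathbf Y)$.

We rely on the following property of the ID algorithm (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Richardson et al., 2023). Let $G'$ be the latent projection of a finite causal DAG onto $\mathbf W$, and let $\mathbf D=An_{G'\setminus\mathbf X}(\mathbf Y)$. The algorithm has two possible outcomes.

1. It returns a formula that depends only on $G'$ and the query. The formula is built from $P(\mathbf W)$ by sums, products and quotients, and it equals the effect whenever $P(\mathbf W)$ is strictly positive.
2. It finds a district $\mathbf S$ of $G'[\mathbf D]$ and a linked set $\mathbf F\supsetneq\mathbf S$ such that every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$.

In the second case $\mathbf F$ meets $\mathbf X$, since otherwise $\mathbf F\subseteq\mathbf D$ would contradict the maximality of $\mathbf S$. So $(\mathbf S,\mathbf F)$ is a hedge.

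Finally, let $\varphi_e$ be the partial function computed by program $e$, and let

$$K_0=\{e:\varphi_e(e)=0\},\qquad K_1=\{e:\varphi_e(e)\text{ is defined and nonzero}\}.$$

The sets $K_1$ and $K_0\cup K_1$ are $\Sigma_1$-complete, that is, equivalent to the halting problem. Moreover, $K_0$ and $K_1$ are *inseparable*: no decidable set contains $K_0$ and avoids $K_1$ (Rogers, 1967).

## 3 IDENTIFICATION IN SPACE AND TIME

On an infinite graph, identifiability depends on what we observe. We may see a finite part of an ongoing process, the whole process, or a finite system together with its boundary. We formalize these settings as follows.

**Definition 3.1.** A query is

- *window-identifiable* if, for some window $\mathbf W$, any two models with the same $P(\mathbf W)$ have the same effect;
- *law-identifiable* if any two models with the same joint law of all vertices have the same effect;
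- *segment-identifiable* if it is identifiable in the finite graph $G[\mathbf W]$ for every window $\mathbf W$.

The first notion asks for a formula in finitely many variables. The last corresponds to the setting of Jahn et al. (2025), with a start that is observed but arbitrarily remote. We first translate these notions into graphical conditions, then present two constructions, and then classify the decidable cases. The proofs are in App. A and App. B.

### 3.1 Hedges and Windows Are Finite Certificates

**Lemma 3.1.** *For every spatio-temporal graph $G$ and every query:*

1. *$P(\mathbf W)$ determines the effect if and only if $G_{\mathbf W}$ has no hedge.*
2. *The query is segment-identifiable if and only if $G$ has no hedge.*
3. *If $G$ has a hedge, then two stationary models have the same joint law and different effects.*

*Thus window identifiability implies law identifiability, which implies segment identifiability.*

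Although $G_{\mathbf W}$ depends on the infinite past, we can compute it.

**Lemma 3.2.** *Given disjoint finite sets $\mathbf B,\mathbf C$, one can compute for each field a Presburger formula that defines its positions in $An_{G\setminus\mathbf C}(\mathbf B)$. Consequently, $G_{\mathbf W}$ is computable from $G$ and $\mathbf W$.*

We can therefore check any proposed window and any proposed segment. What remains is to know when to stop trying larger ones.

### 3.2 Ancestral Sets Can Test for Zero

Let $d=1$. We write a position as $p=(i,j)$, meaning site $i$ at time $-(i+j)$, and call $i+j$ its *depth*. Let $\alpha=(1,0)$ and $\beta=(0,1)$. Consider three *collector* fields $g,h,v$ and an outcome field $y$, with edges

$$
\begin{gathered}
g(p+\alpha)\to g(p),\quad g(p+\beta)\to g(p),\quad h(p+\alpha)\to h(p),\quad v(p+\beta)\to v(p),\\
g(p)\to y(p),\qquad h(p)\to y(p),\qquad v(p)\to y(p).
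\end{gathered}\tag{1}
$$

The ancestors of $y(0)$ in the fields $g,h,v$ occupy the *domains* $\mathbb N^2$, $\mathbb N\times\{0\}$ and $\{0\}\times\mathbb N$, respectively, where $0\in\mathbb N$. The graph looks the same everywhere, but restricting it to the ancestors of $y(0)$ marks two axes.

A *walker* has finitely many states, each assigned to a collector, and finitely many moves $\sigma(p)\Rightarrow\tau(p+\delta)$ between states. A *configuration* is a pair $\sigma(p)$ with $p$ in the domain of the collector of $\sigma$. Its *successors* are the configurations that it reaches in one move.

**Example 3.1.** Assign $u$ to $g$, and assign $m_0,m_1,m_2$ to $v$. Take the moves $u(p)\Rightarrow u(p+(-3,1))$ and $u(p)\Rightarrow m_q(p-(q,0))$. The only maximal run from $u(7,0)$ is

$$u(7,0)\Rightarrow u(4,1)\Rightarrow u(1,2)\Rightarrow m_1(0,2).$$

It has divided $7$ by $3$, with quotient $2$ and remainder $1$.

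Multiplication works similarly. Together they simulate the arithmetic iterations of Conway (1972).

**Lemma 3.3.** *There are a walker, a set of rejecting states, a non-rejecting state $c$ assigned to $h$, and a computable sequence $n_e\in\mathbb N$ with the following properties.*

1. *Every configuration has at most one successor, and configurations in rejecting states have none.*
2. *There are no cycles, and every configuration is reachable from only finitely many configurations.*
3. *The run from $c(n_e,0)$ is finite if and only if $e\in K_0\cup K_1$. It ends in a rejecting state if and only if $e\in K_1$.*

We turn this walker into a graph $G^*$. We start from (1), add a field for every state, and add these edges:

- a directed edge from each $\sigma(p)$ to the collector of $\sigma$ at $p$;
- $\sigma(p)\leftrightarrow\tau(p+\delta)$ for every move $\sigma(p)\Rightarrow\tau(p+\delta)$;
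- $h(p)\leftrightarrow h(p+\alpha)$, $\;v(p)\leftrightarrow v(p+\beta)$ and $h(p)\leftrightarrow v(p)$;
- $\sigma(p)\leftrightarrow v(p)$ for every rejecting state $\sigma$. In App. A, all rejecting states are assigned to $v$.

The outcome is $Y=y(0)$ and the treatment is $X_e=c(n_e,0)$. Among the ancestors of $Y$, the confounding chain from $X_e$ follows the run. If the run stops without rejecting, we can adjust for its entire district. If it rejects, the chain returns along the axes to the child of $X_e$ and forms a hedge.

**Theorem 3.1.** *In the fixed graph $G^*$, the following statements hold for every $e$.*

1. *If $e\in K_0$, there is a finite back-door set $\mathbf Z$, and every model satisfies*
$$P(Y\mid do(X_e))=\sum_{\mathbf z}P(Y\mid X_e,\mathbf z)\,P(\mathbf z).$$
2. *There is a hedge for $(X_e,Y)$ if and only if $e\in K_1$. In that case two stationary models have the same joint law and different effects.*

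The first case is identifiable under each of our definitions, and the second under none. Inseparability therefore applies to all of them at once.

**Corollary 3.1.** *For single treatments and outcomes in $G^*$, the existence of a finite back-door set is undecidable. So are window, law and segment identifiability. Window and law identifiability remain undecidable if only stationary models are allowed.*

Let $\mathbf B(R)$ consist of the vertices with positions in $[-R,R]^2$.

**Corollary 3.2.** *There is no computable function $R(e)\ge n_e$ with either of these properties:*

1. *$P(\mathbf B(R(e)))$ determines the effect of $X_e$ on $Y$ whenever a finite back-door set exists.*
2. *$G^*[\mathbf B(R(e))]$ has a hedge for $(X_e,Y)$ whenever $G^*$ does.*

For segment identifiability, the difficulty persists for instantaneous effects and for fields that all depend on their own recent past.

**Proposition 3.1.** *Segment identifiability is undecidable for $d=1$ even if the treatment and outcome share a position and every vertex has, among its parents, the previous values of its own field at the same and both adjacent sites.*

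### 3.3 The Unobserved Past Connects the Sites

The confounders of $G^*$ move through both space and time. A natural restriction is that each confounder acts at a single site. This does not make window identifiability decidable, because different sites can have common ancestors outside the window.

Our second construction uses directed edges for spatial motion. A hedge containing one configuration must then contain its successor, unless the run has reached the boundary of the window. A finite run rules out hedges in large windows, while an infinite run reaches every boundary.

**Theorem 3.2.** *From $e$, one can compute a graph with $d=1$ in which spouses always share a site, together with a single treatment and outcome, such that the query is window-identifiable if and only if $e\in K_0\cup K_1$. The same equivalence holds among stationary models.*

### 3.4 Decidability Analysis

The two constructions account for every undecidable combination of dimension and rank.

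**Theorem 3.3.** *For graphs of dimension $d$ and confounding rank at most $r$, with the graph and query as input, the following classification holds.*

| Class | Segment identifiability | Window identifiability |
|---|---|---|
| $d=0$ | decidable | decidable |
| $d\ge1,\ r=0$ | decidable | decidable |
| $d\ge1,\ r=1$ | decidable | $\Sigma_1$-complete |
| $d\ge1,\ r\ge2$ | $\Pi_1$-complete | $\Sigma_1$-complete |

*For $r=0$, all three notions in Definition 3.1 coincide.*

Here $\Pi_1$-complete means that the complement is $\Sigma_1$-complete. The columns differ at rank one for a simple reason. A hedge in $G$ lies in one district, which is then essentially a line. A hedge in $G_{\mathbf W}$ can combine many such lines through the boundary.

## 4 RELATED WORK

The closest result is the segment bound of Jahn et al. (2025), which already gives decidability of segment identifiability for time series. Corollary 3.2 rules out any computable analogue in one spatial dimension. Theorem 3.3 extends their decidability result to every dimension when the confounding rank is at most one.

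Gerhardus (2024) studies the ancestral graphs that time series induce on finite windows, and Gerhardus et al. (2023) compute finite projections by solving Diophantine equations. Lemma 3.2 is a multidimensional counterpart of the latter result. Our question is whether any sufficient window exists.

Christiansen et al. (2022) and Papadogeorgou et al. (2022) estimate spatio-temporal effects under assumptions that ensure identification. Rabel and Runge (2026) use symmetries to identify effects beyond i.i.d. data, and Reiter (2026) considers temporally incomplete observations. Our results limit what a complete graphical procedure can achieve once it covers all spatio-temporal graphs.

Our proofs use several classical ideas. The arithmetic encoding of machines is due to Minsky (1967) and Conway (1972). The observation that a deterministic computation survives forgetting the direction of its steps goes back to Post (1947). The role of bidirected paths from a treatment to its children is due to Tian and Pearl (2002), and our counterexample models are noisy versions of the parity models of Shpitser and Pearl (2006). The description of components of periodic graphs by lattices is standard (Cohen and Megiddo, 1991).

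## 5 CONCLUSIONS

One spatial dimension makes causal identification undecidable, including the existence of a finite back-door set. Any sound method that always terminates must therefore leave some identifiable effects unresolved, even on one fixed graph. A given window can still be checked, and Theorem 3.3 shows which bounds on dimension and rank permit a complete method.

We leave law identifiability at rank one open, including for time series. We also leave open whether stationarity can change window identifiability in general, and we have not optimized the running times of the decision procedures.

## A CONSTRUCTING THE WALKER

This appendix proves Lemma 3.3.

**The machine.** A register machine has finitely many registers with values in $\mathbb N$ and finitely many instructions. An instruction increments a register and jumps, or branches on whether a register is zero and decrements it if it is not, or halts. These machines compute all partial computable functions (Minsky, 1967). Fix one that, started with $e$ in its first register and zero elsewhere, halts at an instruction *accept* for $e\in K_0$, halts at an instruction *reject* for $e\in K_1$, and otherwise runs forever.

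**The arithmetic encoding.** Assign distinct primes $\pi_k$ to the registers and $\psi_\ell$ to the instructions. Let $b$ be the product of all these primes, and let $J>b$ be another prime. We encode instruction $\ell$ with register values $N_k$ by any integer

$$n=\psi_\ell\,J^{t}\prod_k\pi_k^{N_k},\qquad t\in\mathbb N.$$

In particular, let $n_e=\psi_{\mathrm{start}}\pi_1^e$. The residue $n\bmod b$ determines the instruction and which registers are zero.

Call $q\in\{0,\dots,b-1\}$ *running* if exactly one instruction prime divides $q$ and its instruction $\ell$ does not halt. Call $q$ *rejecting* if $\psi_{\mathrm{reject}}$ is the only instruction prime that divides it. The residue $0$ is neither.

A running residue $q$ determines the next instruction $\ell'$ and the change $\varepsilon\in\{-1,0,1\}$ to a register $k$. Set

$$\mu_q=J\,\psi_{\ell'}\,\pi_k^{\varepsilon}/\psi_\ell.$$

Multiplication by $\mu_q$ performs one machine step. The denominator of $\mu_q$ divides both $b$ and $q$, so $\mu_qb$ and $\mu_qq$ are positive integers. Also $\mu_q\ge J/b>1$.

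**States and moves.** The states are $c$, $u$, $m_q$ for every residue $q$, and $z_q$ for every running residue $q$. We assign $c$ to $h$, the states $m_q$ to $v$, and the others to $g$. The rejecting states are the $m_q$ with $q$ rejecting. The moves are

$$
\begin{aligned}
c(p)&\Rightarrow u(p), & m_q(p)&\Rightarrow z_q(p+(\mu_qq,0)),\\
u(p)&\Rightarrow u(p+(-b,1)), & z_q(p)&\Rightarrow z_q(p+(\mu_qb,-1)),\\
u(p)&\Rightarrow m_q(p-(q,0)), & z_q(p)&\Rightarrow c(p),
\end{aligned}
$$

where the right column is present only for running $q$.

**Property 1.** From $u(i,j)$, the move to $u$ yields a configuration exactly when $i\ge b$, and the move to $m_q$ does so exactly when $i=q$. From $z_q(i,j)$, the move to $z_q$ does so exactly when $j\ge1$, and the move to $c$ exactly when $j=0$. Every other state has at most one move, and rejecting states have none.

**Property 2.** Give the configurations $c(n,0)$, $u(i,j)$, $m_q(0,j)$ and $z_q(i,j)$ the *levels* $n$, $i+bj$, $q+bj$ and $i+\mu_qbj$, respectively. Each level contains finitely many configurations. All moves preserve the level, except that $m_q\Rightarrow z_q$ raises it from $n>0$ to $\mu_qn$. Hence only finitely many configurations reach a given one. Within a level, a run passes through $z_q$ with decreasing $j$, then $c$, then $u$ with increasing $j$, and then an $m$-state. So there are no cycles.

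**Property 3.** Let $n=bj+q$ with $0\le q<b$. The run from $c(n,0)$ reaches $m_q(0,j)$. It stops there unless $q$ is running, in which case it continues to $c(\mu_qn,0)$. The run from $c(n_e,0)$ therefore simulates the machine on input $e$. ∎

## B PROOFS

### B.1 Proof for Lemma 3.1

We first construct models from a hedge. We call a model *finite* if all but finitely many of its variables have one-letter alphabets.

**Lemma B.1.** *If $G_{\mathbf W}$ has a hedge $(\mathbf S,\mathbf F)$, then two finite models on the same alphabets have the same $P(\mathbf W)$ and different effects. If $\mathbf S=\mathbf Y$ is a single vertex, they differ only in its kernel. If the hedge is also a hedge in $G[\mathbf W]$, they can be chosen constant outside $\mathbf W$.*

*Proof.* All sums of bits are modulo two. The *bias* of a bit $\nu$ is $\mathbb E(-1)^\nu$.

*The first model.* Choose a bidirected spanning tree of $\mathbf S$ and extend it to one of $\mathbf F$. Give each tree edge $\eta$ an independent uniform bit $\omega_\eta$. For each $U\in\mathbf F\setminus\mathbf S$, choose a child $ch(U)\in\mathbf F$. Every $V\in\mathbf F$ carries a bit

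$$\xi_V=\sum_{U:\,ch(U)=V}\xi_U+\sum_{\eta\ni V}\omega_\eta+\nu_V,\tag{2}$$

where the $\nu_V$ are independent with biases in $(0,1)$. Let $\theta>0$ be the product of these biases.

Choose directed paths from the vertices of $\mathbf S$ to $\mathbf Y$ that avoid $\mathbf X$, and let $\mathbf A$ be their union with $\mathbf Y$. Each vertex of $\mathbf A\setminus\mathbf Y$ selects one child along these paths. Every $V\in\mathbf A$ carries a further bit $\zeta_V$. It is the sum of the $\zeta$-bits of the vertices that selected $V$, an independent noise bit with bias in $(0,1)$, and $\xi_V$ if $V\in\mathbf S$. Thus $\sum_{\mathbf Y}\zeta_V$ equals $\sum_{\mathbf S}\xi_V$ plus independent noise of positive bias.

*Realization in $G$.* We implement each directed edge used above by copying its bit along a path with interior outside $\mathbf W$. For a tree edge $U\leftrightarrow V$, we generate its bit at a common vertex of $H(U)$ and $H(V)$, or on a bidirected edge joining them, and copy it to both ends. Each path uses separate coordinates. Each copy or sum is flipped independently with probability $1/4$. This makes all kernels strictly positive, and the accumulated flips are the independent noise bits above. For a hedge in $G[\mathbf W]$, we use only edges of $G[\mathbf W]$ and need no outside vertices.

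*The second model.* We change only the kernels of $\mathbf S$. In (2), these vertices now ignore their parents and all tree edges that leave $\mathbf S$. This removes some noise terms. We add independent noise at one vertex of $\mathbf S$ so that $\sum_{\mathbf S}\xi_V$ has bias $\theta$.

*The observational laws agree.* In the first model, the vector $(\sum_{\eta\ni V}\omega_\eta)_{V\in\mathbf F}$ is uniform on the vectors of even weight. The map

$$\xi\mapsto\Big(\xi_V+\sum_{ch(U)=V}\xi_U\Big)_{V\in\mathbf F}$$

is a bijection by acyclicity, and its coordinates sum to $\sum_{\mathbf S}\xi_V$. Therefore

$$P(\xi)=2^{-|\mathbf F|}\Big(1+\theta\,(-1)^{\sum_{\mathbf S}\xi_V}\Big).\tag{3}$$

In the second model, $\xi_{\mathbf S}$ is uniform given its parity, which has bias $\theta$. The bits of the tree edges not inside $\mathbf S$ are independent of $\xi_{\mathbf S}$. For fixed noise they determine $\xi_{\mathbf F\setminus\mathbf S}$ bijectively, as we see by contracting $\mathbf S$ to the root of the tree. So (3) holds again. The conditional law of $\zeta$ given $\xi$ is the same in both models, so they agree on $\mathbf W$.

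*The effects differ.* Set all coordinates of $\mathbf X$ to zero. In the second model, $\sum_{\mathbf S}\xi_V$ keeps bias $\theta$. In the first, let $\mathbf F^\circ$ consist of the vertices whose path of chosen children to $\mathbf S$, including its first vertex, avoids $\mathbf X$. Summing (2) over $\mathbf F^\circ$ gives

$$\sum_{V\in\mathbf S}\xi_V=\sum_{\eta\text{ leaving }\mathbf F^\circ}\omega_\eta+\sum_{V\in\mathbf F^\circ}\nu_V.$$

Since $\mathbf S\subseteq\mathbf F^\circ\subsetneq\mathbf F$, some tree edge leaves $\mathbf F^\circ$, and this bit is uniform. Hence $\sum_{\mathbf Y}\zeta_V$ has bias zero in the first model and positive bias in the second. ∎

**Lemma B.2.** *Suppose two finite models on the same alphabets have different effects and agree on every translate of a vertex set $\mathbf W_0$, finite or infinite. Then two stationary models have different effects and agree on $\mathbf W_0$.*

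*Proof.* For each model, run independent copies of all its translates in separate coordinates. Only finitely many copies are nontrivial at any variable. Indexing these coordinates by relative position gives a stationary model with finite alphabets and positive kernels. Its finite marginals are eventually constant as $t_0\to-\infty$.

Corresponding copies agree on $\mathbf W_0$, so the two products agree there. Extend the distinguishing intervention arbitrarily to the other coordinates of $\mathbf X$. The coordinates of $\mathbf Y$ in the untranslated copy still distinguish the effects. ∎

*Proof of Lemma 3.1.* Suppose $G_{\mathbf W}$ has no hedge. For all sufficiently early $t_0$, the finite ancestral graph of $\mathbf W$ in the started model has projection $G_{\mathbf W}$, because each projected edge has a finite witness. The same ID formula therefore holds for all such $t_0$. Every entry of $P(\mathbf W)$ is at least the product of the smallest kernel entries of the vertices in $\mathbf W$, uniformly in $t_0$. By continuity, the formula holds in the limit. Lemma B.1 gives the converse and completes part 1.

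A hedge in a finite induced subgraph is a hedge in $G$. Conversely, a hedge in $G$ and its paths to $\mathbf Y$ lie in a finite induced subgraph. Part 2 follows from the ID algorithm and Lemma B.1. In this case the two finite models agree on all vertices, so Lemma B.2 gives part 3. ∎

### B.2 Proof for Lemma 3.2

Let $t_0$ be the earliest time in $\mathbf B\cup\mathbf C$. Since edges of lag zero are acyclic on fields, directed paths that start at time $t_0$ or later and end in $\mathbf B$ have computably bounded length. The part $\mathbf A_0$ of $An_{G\setminus\mathbf C}(\mathbf B)$ at these times is thus finite and computable.

Let $\mathbf B'$ consist of the parents of $\mathbf A_0$ at times before $t_0$. No directed path into $\mathbf B'$ meets $\mathbf C$, so

$$An_{G\setminus\mathbf C}(\mathbf B)=\mathbf A_0\cup An_G(\mathbf B').$$

A vertex $a(p)$ is an ancestor of $a'(p')$ exactly when $p'-p$ is the total offset of a walk from $a$ to $a'$ in the finite graph of directed edge types. These walks form a regular language. By the theorem of Parikh (1966), their edge-count vectors form an effectively semilinear set, and such sets are Presburger definable (Ginsburg and Spanier, 1966). The total offset is linear in the counts, which proves the first claim.

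Each $H(V)$ is a set of this kind. The presence of any edge in $G_{\mathbf W}$ is therefore a Presburger sentence, and Presburger arithmetic is decidable. ∎

### B.3 Proof for Theorem 3.1

The field $y$ has no children, and the only child of a state vertex is its collector. So $An_{G^*}(Y)$ consists of $Y$, the collectors on their domains, and the configurations. Let $G'$ be the subgraph induced on these vertices. Two configurations are spouses in $G'$ exactly when one is the successor of the other. Only rejecting configurations have a spouse that is not a configuration.

Let $\mathbf T$ be the component of $X_e$ in the undirected successor graph. Each configuration has at most one successor, so the runs from adjacent configurations merge. By induction, the run from every member of $\mathbf T$ merges with the run from $X_e$. Rejecting configurations have no successors, so $\mathbf T$ contains one exactly when $e\in K_1$. Thus, for $e\notin K_1$, the set $\mathbf T$ is the district of $X_e$ in $G'$.

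**Part 1.** Let $e\in K_0$. All members of $\mathbf T$ reach the last configuration of the run, so $\mathbf T$ is finite by Lemma 3.3. Set $\mathbf Z=\mathbf T\setminus\{X_e\}$. Configurations have no parents, so $\mathbf Z$ contains no descendant of $X_e$.

Suppose a path from $X_e$ to $Y$ starts with an arrowhead at $X_e$ and is open given $\mathbf Z$. Every vertex of an open path is an ancestor of an endpoint or of $\mathbf Z$, so the path lies in $G'$. Its first edge is bidirected and enters $\mathbf Z$. It must later leave $\mathbf T$, and it can do so only by a directed edge out of a vertex of $\mathbf Z$. That vertex is a conditioned non-collider, a contradiction.

Hence $\mathbf Z$ satisfies the back-door criterion. The adjustment formula (Pearl, 2009) holds in every model started before $\mathbf T$, and positivity lets us pass to the limit.

**Part 2.** A hedge would lie in $G'$ and contain both $X_e$ and its only child $h(n_e,0)$. For $e\notin K_1$ these vertices lie in different districts of $G'$, so there is no hedge.

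For $e\in K_1$, let the run end at $m_q(0,j)$. The graph contains the bidirected path

$$X_e\leftrightarrow\cdots\leftrightarrow m_q(0,j)\leftrightarrow v(0,j)\leftrightarrow\cdots\leftrightarrow v(0,0)\leftrightarrow h(0,0)\leftrightarrow\cdots\leftrightarrow h(n_e,0).$$

Let $\mathbf F$ be its vertex set and $\mathbf S=\mathbf F\setminus\{X_e\}$. Both sets are linked. Every vertex of $\mathbf S$ reaches $Y$ through collectors, avoiding $X_e$, and $X_e$ has a child in $\mathbf F$. So $(\mathbf S,\mathbf F)$ is a hedge, and Lemma 3.1 supplies the two stationary models. ∎

### B.4 Proofs for Corollaries 3.1 and 3.2

By Theorem 3.1 and Lemma 3.1, every property in Corollary 3.1 holds for $e\in K_0$ and fails for $e\in K_1$. Deciding it would separate these two sets.

If $R$ had the first property in Corollary 3.2, we could compute $G^*_{\mathbf B(R(e))}$ by Lemma 3.2 and test it for a hedge. There would be none for $e\in K_0$ and one for $e\in K_1$, which again separates the sets. For the second property, we apply the same test to $G^*[\mathbf B(R(e))]$. ∎

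### B.5 Proof for Proposition 3.1

In $G^*$, rename the field $y$ to $x$. Add a new field $y$ and the edges

$$
\begin{gathered}
x(p)\to y(p),\qquad x(p)\leftrightarrow c(p+(n_e,0)),\qquad y(p)\leftrightarrow h(p),\\
g(p)\leftrightarrow h(p),\qquad g(p)\leftrightarrow g(p+\alpha),\qquad g(p)\leftrightarrow g(p+\beta).
\end{gathered}
$$

Consider the effect of $x(0)$ on $y(0)$. Every hedge has $\mathbf S=\{y(0)\}$. For $e\notin K_1$, the district of $x(0)$ among the ancestors of $y(0)$ is $\mathbf T\cup\{x(0)\}$, with $\mathbf T$ as in App. B.3, so there is no hedge. For $e\in K_1$, we obtain a hedge by letting $\mathbf F$ consist of $x(0)$, $y(0)$, the run, and all collectors on their domains up to the largest depth of the run.

Now double all offsets and add the required edges of lag one within every field. The old hedges remain hedges after scaling. Conversely, take a hedge in the new graph. It contains $x(0)$ and hence $y(0)$, the only child of $x(0)$ among the ancestors of the outcome. The vertex $y(0)$ has no child among these ancestors, so it belongs to $\mathbf S$. Its only spouse is $h(0)$, which reaches $y(0)$ only through $x(0)$. Thus $\mathbf S=\{y(0)\}$.

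Since $\mathbf F$ is linked, all its positions have even coordinates, and no added edge joins two of its vertices. It is therefore a scaled old hedge. So the new graph has a hedge exactly when $e\in K_1$. ∎

### B.6 Proof for Theorem 3.2

**The graph.** Take (1) with $x$ in place of $y$, and add $x(p)\to y(p)$. Add a field for each walker state, with a directed edge to its collector at the same position.

We treat $x$ as one more state. Its only configuration is $x(0)$, and its only move is $x(p)\Rightarrow c(p+(n_e,0))$. Choose a positive integer $M$ larger than $\delta_1+\delta_2$ for every move offset $\delta$. For each state $\sigma$, including $x$, add a *partner* field $\bar\sigma$. The partner of $A=\sigma(p)$ is $\bar A=\bar\sigma(p+M\beta)$. Add these edges:

- $\bar\sigma(p+M\beta)\to\tau(p+\delta)$ for every move $\sigma(p)\Rightarrow\tau(p+\delta)$;
- $g(p+M\beta)\to\sigma(p)$ and $\sigma(p)\leftrightarrow\bar\sigma(p+M\beta)$ for every state $\sigma$;
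- $g(p)\leftrightarrow g(p+\beta)$;
- $g(p)\leftrightarrow a(p)$ for $a\in\{y,h,v\}$ and for every partner field $a$.

The directed edges in this list have positive lag. Every bidirected offset is a multiple of $\beta$, so spouses share a site. The query is the effect of $x(0)$ on $y(0)$.

Directed edges out of non-partner fields stay in non-partner fields and increase neither coordinate. The children of $h$ and $v$ are as in (1), with $x$ in place of $y$. Hence a state vertex is again an ancestor of $y(0)$ exactly when it is a configuration. Since $x(0)$ is the only parent of $y(0)$, every hedge in a projection has $\mathbf S=\{y(0)\}$. Let $A_0=x(0),A_1,A_2,\dots$ be the run.

**Finite runs.** Let $\mathbf W$ contain all $A_k$, all $\bar A_k$, and all their neighbors. In $G_{\mathbf W}$, the only spouse of $A_k$ is $\bar A_k$, and $\bar A_k$ has the same children as in $G$.

Any hedge contains $A_0$. If it contains $A_k$, then it contains $\bar A_k$, because $\mathbf F$ is linked and has at least two vertices. It must then contain a child of $\bar A_k$. This child is an ancestor of $y(0)$, so it is a configuration and hence the successor of $A_k$. At the end of the run this is impossible. So $G_{\mathbf W}$ has no hedge, and $P(\mathbf W)$ determines the effect.

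**Infinite runs.** Let $\mathbf W_0$ be any window. Choose $T\ge1$ and a window $\mathbf W$ that contains no vertex of depth above $T$, but contains

- the finitely many translates of $\mathbf W_0$ that include $y(0)$, and
- every vertex with position in $\Delta=\{(i,j)\in\mathbb N^2:i+j\le T\}$.

The run has no repetitions, so its depth is unbounded. Let $k$ be the first index for which $\bar A_k$ has depth above $T$. Each $A_{l+1}$ is a child of $\bar A_l$, so $A_0,\dots,A_k$ have positions in $\Delta$. Let $\mathbf F$ consist of $y(0)$, the vertices $A_0,\dots,A_k$ and $\bar A_0,\dots,\bar A_{k-1}$, and all collectors on their domains within $\Delta$. Every vertex of $\mathbf F$ other than $y(0)$ has a child in $\mathbf F$.

We check that $\mathbf F$ is linked in $G_{\mathbf W}$. The edges $g(p)\leftrightarrow g(p+\beta)$ connect every $g$-vertex of $\mathbf F$ to one at depth $T$. Consecutive vertices $g(i,j)$ and $g(i+1,j-1)$ at depth $T$ have the unobserved common parent $g(i+1,j)$. So all $g$-vertices of $\mathbf F$ are connected. The other collectors, the partners and $y(0)$ are spouses of these vertices, and $A_l\leftrightarrow\bar A_l$ for $l<k$.

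It remains to connect $A_k=\sigma(p)$. Its parent $g(p+M\beta)$ is unobserved. Following directed edges from this parent in direction $-\beta$, the first observed vertex is a $g$-vertex of $\mathbf F$ at depth $T$. This vertex is a spouse of $A_k$ in $G_{\mathbf W}$. Hence $(\{y(0)\},\mathbf F)$ is a hedge.

Lemma B.1 gives two finite models with different effects that agree on $\mathbf W$ and differ only in the kernel of $y(0)$. They agree on the translates of $\mathbf W_0$ that contain $y(0)$, by the choice of $\mathbf W$. They agree on all other translates because $y(0)$ has no children. By Lemma B.2, $P(\mathbf W_0)$ does not determine the effect, even among stationary models.

By Lemma 3.3, the run is finite exactly when $e\in K_0\cup K_1$. ∎

### B.7 Proof for Theorem 3.3

We use the decidability of weak monadic second-order logic (WMSO) over $\mathbb N$ with successor, in which set quantifiers range over finite sets (Büchi, 1960; Elgot, 1961). Splitting $\mathbb Z$ into two copies of $\mathbb N$ extends this result to finitely many copies of $\mathbb Z$ with constants. Sets that are eventually periodic in both directions are WMSO definable. If the edge relations are definable, so is linkedness: every partition of the set into two nonempty parts must be crossed by a bidirected edge.

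**Time series.** For $d=0$, the edge relations are definable. A directed path from $U$ to $V\ne U$ with interior outside a given set exists exactly when there is a finite set $\mathbf Q$ outside it such that every vertex of $\mathbf Q\cup\{U\}$ has a child in $\mathbf Q\cup\{V\}$. Hence ancestry, the edges of $G_{\mathbf W}$ with $\mathbf W$ as a set variable, and hedges are definable. By Lemma 3.1, segment and window identifiability are both WMSO sentences.

**Segments at rank at most one.** A hedge lies in the district $\mathbf C$ of some $X\in\mathbf X$, so we examine these finitely many districts.

Take a spanning tree of the component of the field of $X$ in the finite graph of bidirected edge types. Lifting it from $X$ gives one representative in $\mathbf C$ for each field in that component. Each remaining edge type closes a cycle. The total offsets of these cycles generate the translation group $\Lambda$ of $\mathbf C$, and $\mathbf C$ consists of the translates of the representatives by $\Lambda$.

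If $\Lambda=\{0\}$, then $\mathbf C$ is finite, and we test all pairs $(\mathbf S,\mathbf F)$ using Lemma 3.2. Otherwise $\Lambda=\mathbb Z\lambda$ for a computable $\lambda$. This identifies $\mathbf C$ with finitely many copies of $\mathbb Z$, on which both edge relations are shift invariant with bounded offsets. By Lemma 3.2, the part of $An_{G\setminus\mathbf X}(\mathbf Y)$ in each copy is Presburger definable. It is therefore effectively eventually periodic in both directions. The existence of a hedge in $\mathbf C$ is thus a WMSO sentence.

**Windows at rank zero.** Let $\mathbf C$ be the finite union of the districts that meet $\mathbf X$. Let $\mathbf W$ consist of $\mathbf Y$, $\mathbf C$ and the parents of $\mathbf C$. The vertices of $\mathbf C$ have the same parents and spouses in $G_{\mathbf W}$ as in $G$. A hedge in $G_{\mathbf W}$ therefore lies in $\mathbf C$ and uses edges of $G$. Its paths to $\mathbf Y$ lift to paths in $G\setminus\mathbf X$, so it is a hedge in $G$. Thus segment identifiability implies window identifiability, and all three notions coincide by Lemma 3.1.

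**The undecidable cases.** Window identifiability is in $\Sigma_1$, since we can enumerate windows and test them by Lemmas 3.1 and 3.2. Segment identifiability is in $\Pi_1$, since we can enumerate finite subgraphs and test them for hedges.

For $d=1$, Theorem 3.2 gives $\Sigma_1$-hardness of window identifiability at rank one. Part 2 of Theorem 3.1 gives $\Pi_1$-hardness of segment identifiability at rank two. For $d>1$, we add spatial coordinates in which all offsets vanish. This produces disjoint copies of the same graph and changes neither the rank nor the answers. ∎
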